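# How Lightweight Can a Sensor Scheduler Be? Lower Bounds on Plant Information for Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper investigates how much a scheduler must know about the plants whose states are estimated over shared lossy channels. Chang, Cao and Zheng proposed a scheduler that reads two numbers per plant. We consider all schedulers that read $k$ real numbers per plant, given by a continuous function of its model, and otherwise see only channel parameters and acknowledgments. Performance is the worst-case ratio to the optimal estimation error over networks of all sizes. For plants of order $n$, we prove that the least $k$ permitting a finite ratio is $n^2/2+O(n)$. The lower bound holds on one channel with any fixed success probability. Since $n(n+3)/2$ numbers already lose nothing, accepting an arbitrary constant-factor loss saves only $O(n)$ of them. We then consider plants with $\|A\|=\rho(A)$ whose scalar exponential error bound is loose by a factor of at most $\kappa$. When the order, the spectral radius and the channels are unrestricted, the optimal ratio on this class is exactly $\kappa^{1/(k-1)}$ for every $k\ge2$.

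## I. Introduction

In industrial monitoring, power systems and vehicle tracking, many sensors report to an estimator through a few unreliable channels. The scheduler that allocates these channels often belongs to the network rather than to the control application. One must therefore decide which facts about each plant to pass to it.

Most of the literature passes the complete model. Le Ny *et al.* [2] and Han *et al.* [3] derived lower bounds on the estimation error by relaxing the channel constraint. Wu *et al.* [4] and Wang *et al.* [5] constructed Whittle index policies for lossy channels, with indexes computed from the system matrices. These works measure the effect of scarce bandwidth when the plants are known.

Another line of work schedules by the Age of Information (AoI). Kadota *et al.* [6] obtained performance guarantees for weighted AoI, and Tripathi and Modiano [7] derived indexes for general known AoI functions. Ayan *et al.* [8] showed by simulation that scheduling on AoI alone can give a larger estimation error than scheduling that accounts for the dynamics. Unknown AoI functions can be learned online [9], but this requires feedback on the costs.

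Chang, Cao and Zheng [1] proposed an intermediate design. Their lightweight scheduler replaces each plant by a growth rate $\alpha$ and a scale $\beta$, schedules according to the AoI function $\beta\alpha^\Delta$, and never inspects the sensor data. It is nearly optimal in their simulations. They suggest that descriptions by low-dimensional matrices may give a better balance between complexity and performance. To our knowledge, no lower bound is known on the loss that a short plant description must cause.

In this paper, we prove such bounds, together with upper bounds that match them. A *$k$-parameter scheduler* may choose any continuous map from plants to $\mathbb R^k$. It may then use unlimited computation, memory and randomization, but it does not see the sensor data. The contributions are as follows.

1. For plants of order $n\ge6$, every scheduler with fewer than $d(d+1)/2$ parameters, where $d=2\lfloor n/2\rfloor-3$, has an unbounded ratio to the optimum. This holds on one lossy channel, with identity noise covariances and system matrices arbitrarily close to a multiple of the identity. In contrast, $n(n+3)/2$ parameters lose nothing.
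2. Consequently, scheduling by the error growth of continuously reduced models has no finite guarantee once four states are removed (five if $n$ is odd).
3. For plants of arbitrary order with $\|A\|=\rho(A)$ and slack at most $\kappa$ in the scalar bound, the optimal ratio over all networks is exactly $\kappa^{1/(k-1)}$ for $k\ge2$. Up to a logarithmic factor, the lower bound persists on one fixed lossy channel.

The Borsuk–Ulam theorem is a standard tool against continuous encodings [10]. Topological obstructions are also known for measurements of low-rank positive matrices [11]. Here the encoded matrices must in addition be told apart along a single trajectory of a linear system (Lemma 3), and this difference must be converted into a scheduling loss (Lemma 2). For the third contribution we use a covering lemma of a known type [12]–[15].

Section II gives the model and defines the ratio. Section III constructs the schedulers, and Section IV proves the lower bounds. Section V evaluates the bounds numerically, and Section VI concludes.

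*Notation:* $\rho(\cdot)$, $\|\cdot\|$, $\|\cdot\|_F$ and $\mathrm{Tr}(\cdot)$ denote the spectral radius, spectral norm, Frobenius norm and trace. For a symmetric matrix $X$, its positive and negative parts are $X_\pm=((X^2)^{1/2}\pm X)/2$. The all-ones vector is $\mathbf 1$, the entrywise product is $\circ$, and $\mathrm i=\sqrt{-1}$. A *fiber* of a map is the preimage of a point. The *oscillation* of a real function on a compact set is its maximum minus its minimum.

## II. Problem Formulation

### A. System Model

We use the model of [1]. A *plant* of order $n$ is a tuple $\Pi=(A,C,Q,R)$ describing
$$x(t+1)=Ax(t)+w(t),\qquad y(t)=Cx(t)+v(t),$$
where $x(t)\in\mathbb R^n$ and the noises are independent, white and Gaussian with covariances $Q,R\succ0$. The pair $(A,C)$ is observable and $\rho(A)>1$. Let $\mathcal P_n$ be the set of these plants. Continuity always refers to the matrix entries, with the dimensions held fixed.

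Each sensor runs a steady-state Kalman filter. Its posterior covariance $\bar P$ satisfies
$$P^-=A\bar PA^T+Q,\qquad \bar P=P^--P^-C^T(CP^-C^T+R)^{-1}CP^-. \tag{1}$$
Under our assumptions, (1) has a unique positive semidefinite solution, and it depends continuously on $\Pi$ [17]. Define
$$\Sigma=P^--\bar P,\qquad g_\Pi(t)=\mathrm{Tr}\big(A^t\Sigma(A^T)^t\big).$$
By (1), $\Sigma$ is positive semidefinite and nonzero. At AoI $\Delta$, the remote error covariance is
$$A^\Delta\bar P(A^T)^\Delta+\sum_{t=0}^{\Delta-1}A^tQ(A^T)^t.$$
Taking differences in $\Delta$ shows that its trace is the nondecreasing function
$$c_\Pi(\Delta)=\mathrm{Tr}(\bar P)+\sum_{t=0}^{\Delta-1}g_\Pi(t). \tag{2}$$

A *network* consists of plants $\Pi_1,\dots,\Pi_N$, success probabilities $p_1,\dots,p_N\in(0,1]$ and a number $M$ of channels. At most $M$ sensors transmit in each slot, and transmissions succeed independently. The AoI starts at $\Delta_i(0)=1$. It is reset to $1$ by a successful transmission of sensor $i$ and otherwise increases by one.

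A *policy* selects sensors, possibly at random, using past decisions and acknowledgments. Its cost is
$$J=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\sum_{t=1}^{\tau}\sum_{i=1}^Nc_{\Pi_i}(\Delta_i(t)). \tag{3}$$
Let $J^*$ be the infimum of (3) over all policies.

### B. Problem Formulation

A *$k$-parameter scheduler* on a class $\mathcal C$ of plants consists of:

- a continuous map $\sigma:\mathcal C\to\mathbb R^k$, called the *summary*, which is the same for all sensors and all networks;
- an arbitrary rule that assigns a policy to the data $\big(M,(\sigma(\Pi_i),p_i)_{i=1}^N\big)$.

Some regularity of $\sigma$ is necessary, since otherwise one real number can encode the entire plant. The scheduler of [1] is a 2-parameter scheduler.

The *ratio* of a scheduler is the supremum of $J/J^*$ over networks with plants in $\mathcal C$ and $J^*<\infty$. Let $\mathcal R_k(\mathcal C)$ be the infimum of this ratio over all $k$-parameter schedulers. Define $\mathcal R_k^p(\mathcal C)$ in the same way, using only networks with $M=1$ and $p_1=\dots=p_N=p$. Both quantities are nondecreasing in $\mathcal C$, and $\mathcal R_k^p\le\mathcal R_k$.

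Besides $\mathcal P_n$, we study the class on which the scalar bound behind [1] is valid. Lemma 1 of [1] asserts that
$$\mathrm{Tr}\big(A^tQ(A^T)^t\big)\le\rho^{2t}(A)\,\mathrm{Tr}(Q)$$
for all $t$ and all $Q\succ0$. This holds exactly when $\|A\|=\rho(A)$, as it does for normal matrices. For necessity, take $t=1$ and let $Q$ approach a rank-one matrix. Sufficiency follows from $\mathrm{Tr}(AYA^T)\le\|A\|^2\mathrm{Tr}(Y)$ for $Y\succeq0$.

For such a plant, put $\alpha=\rho^2(A)$ and $\beta=\mathrm{Tr}(\Sigma)$. These play the roles of the parameters in [1], except that $\bar P$ and $Q$ are merged through $\Sigma$. The last trace inequality shows that $g_\Pi(t)/\alpha^t$ is nonincreasing.

For $\kappa>1$, let $\mathcal N_{n,\kappa}$ consist of the plants in $\mathcal P_n$ with $\|A\|=\rho(A)$ and
$$\beta\alpha^t/\kappa\le g_\Pi(t)\le\beta\alpha^t\qquad\text{for all }t\ge0. \tag{4}$$
We call $\kappa$ the *slack* and write $\mathcal N_\kappa=\bigcup_n\mathcal N_{n,\kappa}$. If $\|A\|=\rho(A)$ and $\Sigma\succ0$, then (4) holds with $\kappa=\mathrm{Tr}(\Sigma)/\lambda_{\min}(\Sigma)$.

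## III. Scheduling Policies with Few Parameters

This section shows what can be achieved with $k$ parameters. The results concern the information supplied to the scheduler, and we make no claim about running time.

**Lemma 1.** *Let $\Gamma\ge1$, and let $\sigma:\mathcal C\to\mathbb R^k$ be continuous. Suppose that $\sigma(\Pi)=\sigma(\Pi')$ implies $g_\Pi(t)\le\Gamma g_{\Pi'}(t)$ for all $t$. Then $\mathcal R_k(\mathcal C)\le\Gamma$.*

*Proof.* For $y\in\sigma(\mathcal C)$, define the AoI function
$$f_y(\Delta)=\sum_{t=0}^{\Delta-1}\ \sup_{\sigma(\Pi)=y}g_\Pi(t).$$
Every plant in the fiber over $y$ satisfies
$$c_\Pi-\mathrm{Tr}(\bar P)\le f_y\le\Gamma\big(c_\Pi-\mathrm{Tr}(\bar P)\big).$$
Let $\bar J$ be the cost (3) with $f_{\sigma(\Pi_i)}$ in place of $c_{\Pi_i}$, and let $b=\sum_i\mathrm{Tr}(\bar P_i)$. Then $J-b\le\bar J\le\Gamma(J-b)$ for every policy.

The functional $\bar J$ is known to the scheduler and has a positive infimum. A policy within a factor $1+\epsilon$ of that infimum satisfies
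$$J\le b+(1+\epsilon)\Gamma(J^*-b)\le(1+\epsilon)\Gamma J^*.$$
Let $\epsilon\to0$. ∎

**Theorem 1 (Lossless summary).** *If $k\ge n(n+3)/2$, then $\mathcal R_k(\mathcal P_n)=1$.*

*Proof.* Let $\sigma$ list the $n$ non-leading coefficients of the characteristic polynomial of $A$ and the $n(n+1)/2$ independent entries of the symmetric matrix
$$H_{rs}=\mathrm{Tr}\big(A^r\Sigma(A^T)^s\big),\qquad 0\le r,s<n.$$
By the Cayley–Hamilton theorem, $A^t=\sum_{r<n}h_r(t)A^r$, where the vector $h(t)$ depends only on the characteristic polynomial. Hence $g_\Pi(t)=h(t)^THh(t)$ is determined by $\sigma(\Pi)$. Apply Lemma 1 with $\Gamma=1$. ∎

On $\mathcal N_\kappa$, a summary whose length does not depend on $n$ is possible. Besides $\alpha$ and $\beta$, it records smoothed versions of the ages at which the slack passes $k-2$ prescribed levels.

**Theorem 2 (Upper bound under bounded slack).** *For $k\ge2$ and $\kappa>1$, we have $\mathcal R_k(\mathcal N_\kappa)\le\kappa^{1/(k-1)}$.*

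*Proof.* The sequence $\ell_\Pi(t)=\ln(\beta\alpha^t/g_\Pi(t))$ is nondecreasing and lies in $[0,\ln\kappa]$. Put $\lambda=(\ln\kappa)/(k-1)$ and fix $\epsilon>0$. For $1\le j\le k-2$, take a continuous $\psi_j:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,j\lambda]$ and $0$ on $[j\lambda+\epsilon,\infty)$. Define
$$\sigma=(\alpha,\beta,\sigma_1,\dots,\sigma_{k-2}),\qquad \sigma_j(\Pi)=\sum_{t\ge0}2^{-t}\psi_j(\ell_\Pi(t)).$$
The series converge uniformly, so $\sigma$ is continuous.

Suppose that $\sigma(\Pi)=\sigma(\Pi')$ and $\ell_{\Pi'}(t)>\ell_\Pi(t)+\lambda+\epsilon$ for some $t$. For $j=\lfloor\ell_\Pi(t)/\lambda\rfloor+1$, we have
$$\ell_\Pi(t)<j\lambda,\qquad j\lambda+\epsilon<\ell_{\Pi'}(t)\le(k-1)\lambda.$$
Thus $1\le j\le k-2$. By monotonicity of the two sequences,
$$\sigma_j(\Pi)\ge\sum_{r\le t}2^{-r}>\sum_{r<t}2^{-r}\ge\sigma_j(\Pi'),$$
a contradiction. Lemma 1 therefore applies with $\Gamma=e^{\lambda+\epsilon}$. Let $\epsilon\to0$. ∎

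## IV. Performance Analysis

In this section, we show that Theorem 1 is optimal to leading order and that Theorem 2 is exactly optimal. Both arguments find two plants with the same summary but very different errors near some age. We first show that such a pair forces a scheduling loss.

Fix $\rho_0>1$ and $p\in(0,1]$ such that
$$\alpha_0(1-p)<1,\qquad\text{where }\alpha_0=\rho_0^2. \tag{5}$$
This is the necessary stability condition of [1]. Put
$$q=1-\alpha_0(1-p),\qquad a=p\alpha_0/q\ge\alpha_0.$$

Let $\nu\to\infty$ along a sequence of integers. We call plants $\Pi_\nu$ of a fixed order a *slow sequence* if the covariances $\bar P_\nu$ are bounded and
$$A_\nu=\rho_0e^{B_\nu/\nu},\qquad B_\nu\to B,\qquad\Sigma_\nu\to\Sigma\succ0.$$
Its *profile* is $\Phi(s)=\mathrm{Tr}(e^{sB}\Sigma e^{sB^T})$.

**Lemma 2.** *Suppose that a scheduler satisfies $\sigma(\Pi^{(1)}_\nu)=\sigma(\Pi^{(2)}_\nu)$ along two slow sequences. Suppose also that their profiles satisfy $\Phi^{(1)}(s)\ge\Gamma\Phi^{(2)}(s)$ for some $s>0$ and $\Gamma>1$.*

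1. *On single-channel networks with common success probability $p$, its ratio is at least*
$$\frac{\Gamma}{a(2+\log_a\Gamma)}. \tag{6}$$
2. *On networks with $M\ge2$ reliable channels, its ratio is at least*
$$\frac{(1-1/M)(1-1/\alpha_0)\,\Gamma}{1+M\Gamma/\alpha_0}. \tag{7}$$

*Proof.* We mix copies of the two plants in a random order and choose $N$ so that the cost is dominated by ages near $s\nu$. The scheduler cannot locate the expensive plants, whereas an informed policy serves them slightly more often. The complete proof is in Appendix A. ∎

### A. General Plants

Let $n\ge6$, $m=\lfloor n/2\rfloor$ and $d=2m-3$. Identify $\mathbb R^n$ with $\mathbb C^m\oplus\mathbb R^{n-2m}$. Throughout this subsection, dimensions, inner products and transposes are real. Define
$$\mathbb T=\{z\in\mathbb C^m:|z_1|=\dots=|z_m|=1\},\qquad \zeta=\Big(\frac{1+\mathrm ir}{|1+\mathrm ir|}\Big)_{r=1}^m\in\mathbb T.$$

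Let $W$ be the orthogonal complement in $\mathbb C^m$ of the three independent vectors $\mathbf 1$, $\mathrm i\mathbf 1$ and $\zeta$. Then $\dim W=d$. Let $\mathbb S$ be the set of symmetric $n\times n$ matrices with range in $W$ and Frobenius norm one. It is a sphere of dimension $d(d+1)/2-1$.

The torus $\mathbb T$ has only about half the dimension of the space. Nevertheless, it separates the positive and negative parts of every matrix in $\mathbb S$.

**Lemma 3.** *For every $X\in\mathbb S$ and $\Gamma>1$, there is $z\in\mathbb T$ such that*
$$z^TX_+z>\Gamma z^TX_-z\qquad\text{or}\qquad z^TX_-z>\Gamma z^TX_+z.$$

*Proof.* Let $Z\subseteq W$ be the range of $X$, and let $j=\dim Z\ge1$. Replacing $X$ by $-X$ if necessary, assume that $\operatorname{rank}X_-\le j/2$.

For $z\in\mathbb T$, put $V_z=\{y\circ z:y\in\mathbb R^m\}$. Its orthogonal complement in $\mathbb C^m$ is $\mathrm iV_z$, the tangent space of $\mathbb T$ at $z$. We claim that
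$$\dim(Z\cap V_z)<j/2\quad\text{for some }z\in\{\mathbf 1,\ \mathrm i\mathbf 1,\ e^{\mathrm i\pi/4}\mathbf 1,\ \zeta\}. \tag{8}$$

Suppose that (8) fails.

- The first two points give $Z=Z_1\oplus\mathrm iZ_2$, where $Z_1,Z_2\subseteq\mathbb R^m$ both have dimension $j/2$.
- At the third point, $Z\cap V_z=(1+\mathrm i)(Z_1\cap Z_2)$. Hence $Z_1=Z_2$.
- At the fourth point, $V_\zeta=\{y+\mathrm i\Theta y:y\in\mathbb R^m\}$ with $\Theta=\operatorname{diag}(1,\dots,m)$. Hence $\Theta Z_1\subseteq Z_1$.

The nonzero invariant subspace $Z_1$ contains an eigenvector of $\Theta$, and thus a coordinate vector. This contradicts $Z\perp\mathbf 1$ and proves (8).

Fix $z$ as in (8), and let $\pi$ be the orthogonal projection onto $Z$. The orthogonal complement of $\pi(\mathrm iV_z)$ in $Z$ is $Z\cap V_z$. Therefore
$$\dim\pi(\mathrm iV_z)>j/2\ge\operatorname{rank}X_-.$$
It follows that some $v=\mathrm iy\circ z$, with $y\in\mathbb R^m$, satisfies $\pi v\ne0$ and $X_-v=X_-\pi v=0$. Since $X$ is invertible on $Z$, we also have $X_+v=X\pi v\ne0$.

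All four points in (8) are orthogonal to $W$, so $X_\pm z=0$. Along the curve
$$z_h=(e^{\mathrm ihy_r}z_r)_{r=1}^m=z+hv+O(h^2)$$
in $\mathbb T$, we obtain
$$z_h^TX_+z_h=h^2v^TX_+v+O(h^3),\qquad z_h^TX_-z_h=O(h^4).$$
As $v^TX_+v>0$, any sufficiently small $h>0$ gives the required point. ∎

**Theorem 3 (Lower bound for general plants).** *Let $n\ge6$, $d=2\lfloor n/2\rfloor-3$ and $\eta>0$, and let $\rho_0,p$ satisfy (5). Let $\mathcal H$ consist of the plants $(A,I,I,I)$ of order $n$ such that $\|A-\rho_0I\|<\eta$ and all eigenvalues of $A$ have modulus $\rho_0$. Then*
$$\mathcal R_k^p(\mathcal H)=\infty\qquad\text{for every }k<d(d+1)/2.$$
*Consequently, the least $k$ with $\mathcal R_k(\mathcal P_n)<\infty$, denoted by $k^*(n)$, satisfies*
$$\frac{d(d+1)}2\le k^*(n)\le\frac{n(n+3)}2. \tag{9}$$

*Proof.* Fix a $k$-parameter scheduler and a number $\Gamma>1$.

*Step 1: a family of generators.* Choose rationally independent $\omega_1,\dots,\omega_m$. Let $\Omega$ multiply the $r$th complex coordinate by $\mathrm i\omega_r$ and vanish on $\mathbb R^{n-2m}$. Then $e^{s\Omega}$ is orthogonal. By Kronecker's theorem, the points $z(s)=e^{s\Omega}\mathbf 1$, $s>0$, are dense in $\mathbb T$.

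Let $E=\mathbf 1\mathbf 1^T/m$ be the orthogonal projector onto the real line through $\mathbf 1\in\mathbb C^m$. For $X\in\mathbb S$ and $0<\epsilon<1$, define
$$G_X=X_++\epsilon(I-E)+\epsilon^2E,\qquad B_X=G_X^{1/2}\,\Omega\,G_X^{-1/2}.$$
Both matrices are continuous in $X$. Since $X_+E=0$,
$$\|G_X-X_+\|\le\epsilon,\qquad\|\epsilon^2G_X^{-1}-E\|\le\epsilon.$$
We have $\|e^{sB_X}\|_F^2=\mathrm{Tr}(e^{s\Omega^T}G_Xe^{s\Omega}G_X^{-1})$ and $(-X)_+=X_-$. Hence, uniformly in $X$ and $s$,
$$m\epsilon^2\|e^{sB_{\pm X}}\|_F^2=z(s)^TX_\pm z(s)+O(\epsilon). \tag{10}$$

*Step 2: antipodal generators are far apart.* The function
$$X\longmapsto\max_{z\in\mathbb T}\ \max_{\pm}\ \big(z^TX_\pm z-\Gamma z^TX_\mp z\big)$$
is continuous on $\mathbb S$ and positive by Lemma 3. It therefore has a positive minimum. By density and (10), we can fix $\epsilon$ so small that, for each $X\in\mathbb S$, some $s>0$ and some choice of sign satisfy
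$$\|e^{sB_{\pm X}}\|_F^2\ge\Gamma\,\|e^{sB_{\mp X}}\|_F^2. \tag{11}$$

*Step 3: an antipodal pair has equal summaries.* For all large $\nu$, the map
$$X\longmapsto\Pi_\nu(X)=(\rho_0e^{B_X/\nu},I,I,I)$$
sends $\mathbb S$ continuously into $\mathcal H$. The Borsuk–Ulam theorem [18] states that a continuous map from a sphere of dimension at least $k$ to $\mathbb R^k$ identifies two antipodal points. Thus some $X_\nu\in\mathbb S$ satisfies
$$\sigma(\Pi_\nu(X_\nu))=\sigma(\Pi_\nu(-X_\nu)).$$

Pass to a subsequence on which $X_\nu\to X$. Both sequences of plants converge to $(\rho_0I,I,I,I)$. By continuity of the solution of (1), their covariances $\bar P_\nu$ converge, and their matrices $\Sigma_\nu$ tend to the same limit $\varsigma I$ with $\varsigma>0$. They are therefore slow sequences with profiles $\varsigma\|e^{sB_{\pm X}}\|_F^2$.

By (11) and Lemma 2, the ratio is at least (6). Since $\Gamma$ is arbitrary, the ratio is infinite. Together with Theorem 1, this gives (9). ∎

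For each $\nu$, all system matrices in this construction are similar to one another. The lower bound thus remains valid if the scheduler is also told every eigenvalue.

Theorem 3 also limits the use of low-dimensional matrices suggested in [1].

**Corollary 1 (Model reduction).** *Let $n\ge6$ and $1\le r\le2\lfloor n/2\rfloor-4$, and let $\Pi\mapsto\hat\Pi$ be a continuous map from $\mathcal P_n$ to $\mathcal P_r$. Suppose that a scheduler depends on each plant only through the reduced error function $c_{\hat\Pi}$, up to an additive constant. Then its ratio is infinite, even on one channel with any fixed success probability.*

*Proof.* By the proof of Theorem 1, such a scheduler uses only
$$\frac{r(r+3)}2\le\frac{(d-1)(d+2)}2<\frac{d(d+1)}2$$
continuous parameters. Choose $\rho_0$ satisfying (5) and apply Theorem 3. ∎

This includes the Whittle index policy of the reduced plants, because adding a constant to an AoI function does not change its index.

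### B. Plants with Bounded Slack

To match Theorem 2, we use many points of one fiber rather than an antipodal pair. The next lemma is a variant of the Hex and Lebesgue covering theorems, and we claim no novelty for it. See [12] for the fixed-point method and [13]–[15] for closely related statements.

**Lemma 4.** *Let $K_0,\dots,K_k$ be nonempty compact convex subsets of Euclidean spaces. Every continuous map $F:K_0\times\dots\times K_k\to\mathbb R^k$ has a fiber whose projection to some factor $K_c$ is all of $K_c$.*

*Proof.* See Appendix B. ∎

**Theorem 4 (Lower bound under bounded slack).** *Let $\kappa>1$ and $2\le k\le n$, and put $\Gamma=\kappa^{\frac1{k-1}-\frac1n}$.*

1. *We have $\mathcal R_k(\mathcal N_{n,\kappa})\ge\Gamma$. Consequently,*
$$\mathcal R_k(\mathcal N_\kappa)=\kappa^{1/(k-1)}\qquad\text{for every }k\ge2. \tag{12}$$
2. *Let $\rho_0,p$ satisfy (5), and let $\eta>0$. Let $\mathcal D$ consist of the plants in $\mathcal N_{n,\kappa}$ with $C=I$, diagonal $A,Q,R$, and $\|A-\rho_0I\|<\eta$. Then*
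$$\mathcal R_k^p(\mathcal D)\ge\frac{\Gamma}{a(2+\log_a\Gamma)}.$$

*Proof.* Fix a $k$-parameter scheduler, a number $\rho_0>1$ and a small $\epsilon>0$. Put $\Lambda=\ln\kappa$.

*Step 1: a family of profiles.* Let $\mathcal S$ be the probability simplex in $\mathbb R^n$. The parameter
$$\xi=(x,y,v^{(1)},\dots,v^{(k-1)})\in[0,\Lambda]\times[0,2\Lambda]\times\mathcal S^{k-1}$$
ranges over a product of $k+1$ convex sets. Define
$$v=\frac{1-\epsilon}{k-1}\sum_{c=1}^{k-1}v^{(c)}+\frac\epsilon n\mathbf 1,\qquad \chi_j=x+\Lambda\sum_{r=j}^nv_r\quad(1\le j\le n+1).$$
Then $\chi_1>\dots>\chi_{n+1}$, and
$$\chi_1=x+\Lambda,\qquad\chi_{n+1}=x. \tag{13}$$

Set $w_j=e^{\chi_j}-e^{\chi_{j+1}}$ for $j<n$, and $w_n=e^{\chi_n}$. These weights are positive and satisfy $\sum_{r\ge j}w_r=e^{\chi_j}$ for $j\le n$. For a small $\mu>0$, put
$$b_r=\mu^{2n+2}y-\mu^{2r+1}\ \ (r<n),\qquad b_n=\mu^{2n+2}y,\qquad s_j=\mu^{-2j}.$$
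Let $\Sigma_\xi=\operatorname{diag}(w_r)$ and $B_\xi=\frac12\operatorname{diag}(b_r)$. The corresponding profile is
$$\Phi_\xi(s)=\sum_{r=1}^nw_re^{b_rs}.$$

As $\mu\to0$, the product $\mu^{2r+1}s_j$ tends to $0$ if $r\ge j$ and to $\infty$ if $r<j$. Also, $\mu^{2n+2}s_j$ tends to $0$ for $j\le n$ and equals $1$ for $j=n+1$. We can therefore fix $\mu$ so that, for all $\xi$,
$$|\ln\Phi_\xi(s_j)-\chi_j|\le\epsilon\ \ (j\le n),\qquad|\ln\Phi_\xi(s_{n+1})-(\chi_n+y)|\le\epsilon. \tag{14}$$

*Step 2: realization by plants.* Define $\Pi_\nu(\xi)$ by
$$A=\rho_0e^{B_\xi/\nu},\quad C=I,\quad Q=\Sigma_\xi+\delta(I-AA^T),\quad R=\delta I+\delta^2\Sigma_\xi^{-1}.$$
By compactness, one fixed $\delta>0$ makes $Q\succ0$ for all $\xi$ and all $\nu\ge1$. Direct substitution shows that $\bar P=\delta I$ and $P^-=\Sigma_\xi+\delta I$ solve (1). Hence this plant has $\Sigma=\Sigma_\xi$.

The matrix $A$ is positive and diagonal, and its last diagonal entry is the largest. Thus $\|A\|=\rho(A)>1$ and $g_\Pi(t)\ge w_n\rho^{2t}(A)$. Since $\beta=e^{\chi_1}\le\kappa w_n$, the plant lies in $\mathcal N_{n,\kappa}$. For large $\nu$, it lies in $\mathcal D$ for every $\xi$.

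*Step 3: a large fiber.* Apply Lemma 4 to $\xi\mapsto\sigma(\Pi_\nu(\xi))$, and let $\mathcal F$ be the resulting fiber. Let $\omega$ be the largest oscillation on $\mathcal F$ among the functions $\chi_1,\dots,\chi_n,\chi_n+y$. We claim that
$$\omega\ge\omega_0:=\Lambda\Big(\frac{1-\epsilon}{k-1}-\frac1n\Big). \tag{15}$$

If $\mathcal F$ projects onto the first factor, then $\omega\ge\Lambda$ by (13). If it projects onto the second, then $y=(\chi_n+y)-\chi_n$ gives $2\omega\ge2\Lambda$. In both cases (15) holds.

Otherwise, $\mathcal F$ projects onto a copy of $\mathcal S$. For each $j\le n$, it contains a point whose component in that copy is the $j$th vertex. At this point,
$$\chi_j-\chi_{j+1}\ge\frac{(1-\epsilon)\Lambda}{k-1}.$$
Writing $l_j=\min_{\mathcal F}\chi_j$, we deduce
$$l_j+\omega\ge l_{j+1}+\frac{(1-\epsilon)\Lambda}{k-1},\qquad j=1,\dots,n.$$
Sum these inequalities. Since $l_1-l_{n+1}=\Lambda$ by (13), we obtain (15).

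*Step 4: the scheduling loss.* Put $\Gamma_\epsilon=e^{\omega_0-2\epsilon}$, which exceeds $1$ for small $\epsilon$. By (14) and (15), for every large $\nu$ there are points $\xi_\nu,\xi'_\nu$ with equal summaries and an index $j\le n+1$ such that
$$\Phi_{\xi_\nu}(s_j)\ge\Gamma_\epsilon\Phi_{\xi'_\nu}(s_j).$$
Pass to a subsequence on which $j$ is constant and both points converge. The plants $\Pi_\nu(\xi_\nu)$ and $\Pi_\nu(\xi'_\nu)$ then satisfy Lemma 2 with $\Gamma_\epsilon$.

Part 2 follows from (6) as $\epsilon\to0$. For part 1, note that $\Gamma_\epsilon$ does not depend on $\rho_0$. In (7), let $\rho_0\to\infty$, then $M\to\infty$, and then $\epsilon\to0$. This gives $\mathcal R_k(\mathcal N_{n,\kappa})\ge\Gamma$. Letting $n\to\infty$ and using Theorem 2 proves (12). ∎

For $k=2$, Theorems 2 and 4 show that a growth rate and a scale form an optimal pair of parameters on $\mathcal N_\kappa$. No other continuous pair, and no scheduling rule, can guarantee a ratio below $\kappa$. Without a bound on the slack, letting $\kappa\to\infty$ in part 2 gives the following.

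**Corollary 2.** *If $2\le k\le n$, every $k$-parameter scheduler has an infinite ratio on the diagonal plants of order $n$, even on one channel with any fixed success probability. In particular, this holds for the scheduler of [1] on second-order plants.*

## V. Numerical Illustration

The values below are evaluations of the proved bounds, not simulation results. Table I shows the two sides of (9).

**Table I. Number of parameters per plant**

| Plant order $n$ | 10 | 20 | 50 | 100 |
|---|---|---|---|---|
| Necessary for any finite ratio | 28 | 153 | 1128 | 4753 |
| Sufficient for $\mathcal R_k=1$ | 65 | 230 | 1325 | 5150 |

Under bounded slack, a few additional parameters are much more valuable. For $\kappa=10^6$, equation (12) gives the ratios $10^6$, $10^3$, $10^2$ and $10$ for $k=2,3,4$ and $7$. For third-order plants, which is the order simulated in [1], the optimal two-parameter ratio on $\mathcal N_{3,\kappa}$ lies between $\kappa^{2/3}$ and $\kappa$.

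The networks used in our lower bounds have many sensors per channel. Our results therefore do not conflict with the good performance reported in [1] on small random networks. They show that this performance does not extend to a guarantee over all networks.

## VI. Conclusion

This paper has studied schedulers that see each plant only through finitely many continuous parameters. For general plants of order $n$, a finite worst-case ratio requires $n^2/2-O(n)$ parameters, almost as many as a lossless description. For plants with $\|A\|=\rho(A)$ and slack at most $\kappa$, the optimal ratio over all orders and networks is $\kappa^{1/(k-1)}$ for $k\ge2$.

We have not determined the linear term of $k^*(n)$, nor whether the logarithmic factor in the single-channel bound is necessary. It also remains open whether an index rule can approach the ratio in (12).

## Appendix

### A. Proof of Lemma 2

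**Part 1: asymptotics of one slow sequence.** Write $c_\nu=c_{\Pi_\nu}$ and $\Phi_\nu(s)=\mathrm{Tr}(e^{sB_\nu}\Sigma_\nu e^{sB_\nu^T})$. Then $\Phi_\nu\to\Phi$ locally uniformly, and $\Phi_\nu(s)\le Ke^{Ks}$ for all $s\ge0$ and some constant $K$. By (2),
$$h_\nu(\Delta):=\alpha_0^{-\Delta}c_\nu(\Delta)=\alpha_0^{-\Delta}\mathrm{Tr}(\bar P_\nu)+\sum_{l=1}^{\Delta}\alpha_0^{-l}\Phi_\nu\Big(\frac{\Delta-l}\nu\Big).$$
Thus $h_\nu(\Delta)\le K_1e^{K\Delta/\nu}$ for some constant $K_1$. By dominated convergence,
$$h_\nu(\Delta_\nu)\to\frac{\Phi(s)}{\alpha_0-1}\qquad\text{whenever }\Delta_\nu/\nu\to s>0. \tag{16}$$

Let $T_j$ be the sum of the first $j$ terms of an i.i.d. geometric sequence on $\{1,2,\dots\}$ with parameter $p$. Define $\hat T_j$ in the same way with parameter $q$. Put
$$\tilde c_\nu(j)=\mathbb E\,c_\nu(T_j),\qquad S_\nu(j)=\sum_{l=1}^j\tilde c_\nu(l).$$
The identity $p(1-p)^{l-1}\alpha_0^l=a\,q(1-q)^{l-1}$ gives
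$$a^{-j}\tilde c_\nu(j)=\mathbb E\,h_\nu(\hat T_j).$$

For any fixed $K_2$ and all large $\nu$, the quantity $\mathbb E\,e^{2K\hat T_j/\nu}=(1+O(1/\nu))^j$ is bounded uniformly over $j\le K_2\nu$. In this range the variables $h_\nu(\hat T_j)$ are therefore bounded in $L^2$, and hence uniformly integrable.

Suppose that $j_\nu/\nu\to qs$. By the strong law of large numbers, $\hat T_{j_\nu}/\nu\to s$ almost surely. Then (16) yields
$$a^{-j_\nu}\tilde c_\nu(j_\nu)\to\frac{\Phi(s)}{\alpha_0-1}. \tag{17}$$
Finally,
$$a^{-j}S_\nu(j)=\sum_{l=0}^{j-1}a^{-l}\big[a^{-(j-l)}\tilde c_\nu(j-l)\big],$$
and the bracketed terms are uniformly bounded. Dominated convergence gives
$$a^{-j_\nu}S_\nu(j_\nu)\to\frac a{a-1}\cdot\frac{\Phi(s)}{\alpha_0-1}. \tag{18}$$
Below, the superscripts $(1)$ and $(2)$ indicate the sequence to which a quantity belongs.

**Part 2: random labeling.** Consider $N_1$ copies of $\Pi_\nu^{(1)}$ and $N_2$ copies of $\Pi_\nu^{(2)}$, all with the same success probability. Assign them uniformly at random to the $N=N_1+N_2$ sensor labels.

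Every labeling presents the same data to the scheduler. The law of the AoI process is therefore independent of the labeling. The value $J^*$ is also the same for all labelings. We average over labelings and discard the cost of the second type. Since an average of upper limits is at least the upper limit of the average, some labeling has
$$J\ge\frac{N_1}N\liminf_{t\to\infty}\mathbb E\sum_{i=1}^Nc_\nu^{(1)}(\Delta_i(t)). \tag{19}$$

**Part 3: one lossy channel.** Declare each slot $t\in\mathbb Z$ *good* independently with probability $p$, and let a transmission succeed exactly in a good slot. Let $T_j(t)$ be one plus the time elapsed at $t$ since the $j$th most recent good slot, counting slot $t$ itself. Then $T_j(t)$ has the law of $T_j$.

At most $j-1$ sensors have been updated after that slot. Under every policy, the $j$th smallest AoI is therefore at least $\min\{T_j(t),t+1\}$. This is the usual comparison with serving the oldest sensor first; cf. [6]. By (19) and monotone convergence, some labeling has
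$$J\ge\frac{N_1}N\,S_\nu^{(1)}(N). \tag{20}$$

To bound $J^*$, let $L_1,L_2$ be positive integers with
$$N_1/L_1+N_2/L_2\le1. \tag{21}$$
There is a periodic word of sensor labels in which each sensor of type $c$ appears in every $L_c$ consecutive positions. This is the two-period pinwheel theorem [16], whose short proof we recall.

Put $r=N_1/L_1$. Give position $l$ to type 1 if $\lfloor lr\rfloor>\lfloor(l-1)r\rfloor$, and to type 2 otherwise. Any $L_1$ consecutive positions contain $N_1$ positions of type 1. Any $L_2$ consecutive positions contain at least $\lfloor L_2(1-r)\rfloor\ge N_2$ positions of type 2. Fill the positions of each type in round-robin order.

The informed policy starts at a uniformly random phase of this word. It transmits the current sensor until success and then advances by one position. At every time, the phase is uniform and independent of the channel sequence.

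If a sensor last occurred $j$ positions ago, its AoI is at most $T_j(t)$. This also holds when that occurrence precedes the starting position, because $\Delta_i(0)=1$. The expected cost of a sensor of type $c$ is thus at most a weighted mean of $S_\nu^{(c)}(l)/l$ over its gap lengths $l\le L_c$. Since $\tilde c_\nu^{(c)}$ is nondecreasing, so is $S_\nu^{(c)}(l)/l$. Hence
$$J^*\le\frac{N_1}{L_1}S_\nu^{(1)}(L_1)+\frac{N_2}{L_2}S_\nu^{(2)}(L_2). \tag{22}$$

Now choose
$$u=\lceil\log_a\Gamma\rceil,\quad N=\lfloor qs\nu\rfloor,\quad L_1=N-u,\quad L_2=N+1,\quad N_1=\Big\lfloor\frac{N-u}{u+1}\Big\rfloor,$$
with $N_2=N-N_1$. Condition (21) is equivalent to $N_1(u+1)\le N-u$, so it holds. For large $\nu$, Part 1 and (22) give $J^*<\infty$.

Put $\theta=1/(u+1)$. Then $N_1/N\to\theta$, $N_1/L_1\to\theta$ and $N_2/L_2\to1-\theta$. By (18), (20) and (22),
$$\liminf_\nu\frac J{J^*}\ge\frac{\theta\,\Phi^{(1)}(s)}{\theta a^{-u}\Phi^{(1)}(s)+(1-\theta)a\,\Phi^{(2)}(s)}\ge\frac{\theta\Gamma}{a}.$$
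The last step uses $a^{-u}\le1/\Gamma$ and $\Phi^{(2)}(s)\le\Phi^{(1)}(s)/\Gamma$. Since $u+1\le2+\log_a\Gamma$, this proves (6).

**Part 4: reliable channels.** Here $p=q=1$, $a=\alpha_0$ and $\tilde c_\nu=c_\nu$. Choose
$$L=\lfloor s\nu\rfloor,\qquad N_1=(M-1)L,\qquad N_2=L+1,$$
so that $N=ML+1$.

At most $ML$ sensors can be updated in $L$ slots. At every time $t\ge L$, some sensor therefore has AoI at least $L+1$. By (19), some labeling has
$$J\ge\frac{N_1}N\,c_\nu^{(1)}(L+1).$$

An informed policy serves the $L+1$ sensors of type 2 in round-robin order on one channel. On each remaining channel, it serves $L$ sensors of type 1 in round-robin order. Thus
$$J^*\le S_\nu^{(2)}(L+1)+(M-1)S_\nu^{(1)}(L).$$
By (17) and (18),
$$\liminf_\nu\frac J{J^*}\ge\frac{(1-1/M)(1-1/\alpha_0)\,\Phi^{(1)}(s)}{\Phi^{(2)}(s)+(M-1)\Phi^{(1)}(s)/\alpha_0},$$
which is at least (7). ∎

### B. Proof of Lemma 4

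Suppose that no fiber projects onto a factor. Let $Y$ be the compact image of $F$. For each $y\in Y$ and each $c$, choose a point $e_c(y)\in K_c$ omitted by the projection of $F^{-1}(y)$. The compact set $F(\{\xi:\xi_c=e_c(y)\})$ does not contain $y$. Hence $y$ has an open neighborhood $U_y$ such that
$$F(\xi)\in U_y\quad\Longrightarrow\quad\xi_c\ne e_c(y)\ \text{ for all }c. \tag{23}$$

Put $\gamma=1/(2k+2)$. For $h>0$ and $c=0,\dots,k$, consider the family of pairwise disjoint closed cubes
$$h\Big(z+\frac c{k+1}\mathbf 1+[\gamma,1-\gamma]^k\Big),\qquad z\in\mathbb Z^k.$$
Family $c$ misses a point only if one of its coordinates, divided by $h$, is at distance less than $\gamma$ from $\mathbb Z+c/(k+1)$. Each of the $k$ coordinates does this for at most one $c$. The $k+1$ families therefore cover $\mathbb R^k$.

By compactness, we can choose $h$ so small that each cube $D$ meeting $Y$ lies in some $U_{y(D)}$. There are finitely many such cubes. For each $c$, choose a continuous map $\psi_c:\mathbb R^k\to K_c$ that equals $e_c(y(D))$ on every such cube $D$ of family $c$. This map exists by the Tietze extension theorem, followed by nearest-point projection onto $K_c$.

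By Brouwer's fixed-point theorem, there is $\xi$ with $\xi_c=\psi_c(F(\xi))$ for all $c$. The point $F(\xi)$ lies in a cube $D$ of some family $c$. Then $\xi_c=e_c(y(D))$ and $F(\xi)\in U_{y(D)}$, contradicting (23). ∎
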